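# Universal ε-approximators in matrix norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varrho$ be a norm on $\mathbb R^d$. Langberg and Schulman showed that any data set can be replaced by $\mathrm{poly}(k,d,1/\varepsilon)$ weighted points that integrate every $k$-median (or $k$-means) function of $\varrho$ to within $1\pm\varepsilon$. For the Euclidean norm the dependence on $d$ was later removed. We ask which other norms allow this.

For permutation-invariant norms on vectors we show that, up to polynomial factors in $k$, $1/\varepsilon$ and $\log d$, the only obstacle is a large copy of $\ell_\infty$. For $n\times n$ matrices we classify all norms that depend only on the distribution of the singular values. The Frobenius norm is the only one with dimension-free coresets. The other norms determined by the second and fourth moments need $\Theta(\log n)$ points. Every remaining norm needs more than any power of $\log n$.

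For the Schatten $p$-norm, with $p$ not an even integer, $\Omega(kn)$ points are needed at accuracy $n^{-\delta}$, for every $\delta>0$. For the trace norm a linear bound holds even if the points may be placed anywhere. The hard data sets come from locally decodable codes.

## 1 Introduction

Fix $\alpha\ge1$. For a normed space $\mathcal X=(\mathbb R^d,\varrho)$, let $W(\mathcal X,k,\alpha)$ be the family of functions
$$f(x)=\min_{1\le j\le k}\varrho(x-c_j)^\alpha,\qquad c_1,\dots,c_k\in\mathbb R^d.$$
A data set is a finitely supported probability measure $\mu$, and we write $\bar f=\int f\,d\mu$.

**Definition 1.** A finitely supported measure $\nu$ is an *$\varepsilon$-approximator* of $\mu$ if $\int f\,d\nu\in(1\pm\varepsilon)\bar f$ for all $f\in W(\mathcal X,k,\alpha)$. Its support points are its *nodes*. It is an *$\varepsilon$-coreset* if its nodes lie in the support of $\mu$. Let $g(\mathcal X,k,\varepsilon)$ be the least number such that every data set has an $\varepsilon$-coreset with at most that many nodes.

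We study how $g$ depends on the dimension. Three subjects meet here.

(1) *Clustering.* The sensitivity sampling of Langberg and Schulman [15] gives $g\le d^2\,\mathrm{poly}(k/\varepsilon)$ for every norm. The factor $d^2$ has since been lowered to $d$, up to logarithms [7]. For the Euclidean norm it can be dropped altogether [9, 19, 12], and likewise for $\ell_p$ with $1\le p<2$ [12].

(2) *Geometry of norms.* The Schatten $p$-norms have the same type and cotype as $\ell_p$ [20]. These invariants govern sampling for linear functions, so one might expect clustering to behave alike in the two spaces.

(3) *Locally decodable codes.* In such a code each message bit is the parity of any one of many small disjoint sets of codeword bits [13]. These codes are the reason that the expectation in (2) fails.

**1.1 The general approach: distances that decode.** Write a codeword as a diagonal sign matrix $c$. Let $x_i$ cyclically permute each decoding set of the $i$th message bit. The singular values of $x_i-c$ depend only on the product of the signs around each cycle, and that product is the $i$th bit. So one center can choose its distances to $x_1,x_2,\dots$ independently, and a coreset must keep most of these points.

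Cycles of length two change the fourth moment of the singular values and preserve the second. Cycles of length three preserve both moments. We show that a norm which cannot detect these changes is a function of the preserved moments. Two-query codes carry logarithmically many bits, while three-query codes carry far more, and this produces three cases.

**1.2 Our results.** Let $M_n$ be the space of real $n\times n$ matrices, and let $\tau=\frac1n\mathrm{tr}$.

**Definition 2.** A *tracial norm* is a function $\varrho$ on $\bigcup_nM_n$ that is a norm on each $M_n$ and satisfies $\varrho(I)=1$, $\varrho(x\otimes I_r)=\varrho(x)$, and $\varrho(uxv)=\varrho(x)$ for orthogonal $u,v$.

These are the norms that depend only on the empirical distribution of the singular values. They include the Schatten norms $\|x\|_p=(\tau|x|^p)^{1/p}$, whose normalization does not affect $g$, and the Orlicz and Lorentz norms of that distribution. Call $\varrho$ *quartic* if $\varrho(x)$ is determined by the pair $(\|x\|_2,\|x\|_4)$. Write $g_n(k,\varepsilon)=g((M_n,\varrho),k,\varepsilon)$.

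**Theorem 1.1.** *For every tracial norm $\varrho$ there are $c,C,\varepsilon_0>0$ such that the following holds for all large $n$, all $k$ and all $\varepsilon\le\varepsilon_0$.*

*(a) If $\varrho=\|\cdot\|_2$, then $g_n(k,\varepsilon)\le(k/\varepsilon)^C$.*

*(b) If $\varrho$ is any other quartic norm, then $ck\log n\le g_n(k,\varepsilon)\le(k/\varepsilon)^C\log n$.*

*(c) If $\varrho$ is not quartic, then $g_n(k,\varepsilon)\ge k\exp\big(c(\log\log n)^2/\log\log\log n\big)$.*

Part (a) is the known Euclidean result [12]. By the theorem, the Schatten $p$-norm has coresets of size $\mathrm{poly}(k,1/\varepsilon,\log n)$ exactly when $p\in\{2,4\}$. For most $p$ the failure is much larger.

**Theorem 1.2.** *Let $\varrho=\|\cdot\|_p$, where $1\le p<\infty$ is not an even integer. For every $\delta>0$ there are $c,A>0$ such that for all large $n$,*
$$g_n(k,n^{-\delta})\ge ckn\qquad\text{and}\qquad g_n(k,(\log n)^{-A})\ge kn^{1-\delta}.$$
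*Each bound already holds in a subspace of $M_n$ of dimension at most $2n$.*

Thus in a bound of the form $d^a\,\mathrm{poly}(k/\varepsilon)$, subspaces of these Schatten spaces require $a=1$, as much as the worst norms do.

The definition in [15] allows nodes outside the data, as in Gaussian quadrature. A single matrix has $n^2$ entries, so a counting argument cannot exclude such approximators. We exclude them for the trace norm.

**Theorem 1.3.** *Let $\varrho=\|\cdot\|_1$ and $k=\alpha=1$. Let $n=Q^\ell$, where $Q\ge4$ is a power of two. Let $\mu$ be uniform on the $n$ diagonal matrices whose diagonals are the rows of the Sylvester–Hadamard matrix. There is $c_\ell>0$ such that for $\varepsilon\le c_\ell n^{-4/\ell}$, every $\varepsilon$-approximator of $\mu$ has more than $n/(4\ell!)$ nodes, wherever in $M_n$ they lie.*

If the centers were also diagonal, this would be an $\ell_1$ problem with a dimension-free coreset. Our last result shows that the phenomenon has no counterpart for vectors. Call a norm on $\mathbb R^d$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Put $\Lambda_j=\varrho(e_1+\dots+e_j)$, and for $0<\gamma\le1$ let
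$$M(\gamma)=\max\{m:\ \Lambda_{mj}\le\Lambda_j/\gamma\ \text{ for some } j\ge1 \text{ with } mj\le d\}.$$
This is the largest number of equal blocks that span a copy of $\ell_\infty^m$ with constant $1/\gamma$.

**Theorem 1.4.** *There is $C=C(\alpha)$ such that for every symmetric norm, every $d\ge3$ and every $\varepsilon\le1/21$, with $\zeta=\varepsilon/(k\log d)$,*
$$\tfrac k2\,M(21\varepsilon)\le g(\mathcal X,k,\varepsilon)\le\zeta^{-C}M(\zeta^C)^3.$$

Three questions remain open.

- For the full space $M_n$ in Theorem 1.2, the right power of $n$ lies between $1$ and $2$, and we do not determine it.
- We treat nodes outside the data only for the trace norm.
- We do not determine the growth in Theorem 1.1(c) at fixed $\varepsilon$. Section 3.3 shows that this is tied to the optimal length of locally decodable codes.

**1.3 Related work.** Coreset lower bounds for Euclidean, finite and doubling metrics appear in [6], and upper bounds in terms of the VC dimension of balls appear in [5]. We know of no earlier lower bound that grows with $n$ for a Schatten norm with $p<\infty$.

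The closest technique is that of Li and Woodruff [16]. They proved nearly linear streaming lower bounds for Schatten norms with $p$ not even, by encoding parities in the spectra of small blocks, building on the hypermatching problem of Verbin and Yu [22]. In their hard instances the two players' inputs are correlated. A coreset lower bound needs one fixed set of matrices on which every pattern of distances occurs, and the codes supply this. Briët, Naor and Regev [4] earlier used locally decodable codes to show that certain tensor products have no finite cotype.

The upper bound in Theorem 1.1(b) is an analogue of the exponential lower bound for two-query codes [14]. Section 5 uses the linearity test of [3] with the Fourier analysis of [1]. Regev and Vidick [18] also force algebraic relations through trace-norm distances. Splitting a vector into level sets, as in Section 2.2, is standard for symmetric norms [2].

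**1.4 Layout of the paper.** Section 2 relates coresets to shattering and proves Theorem 1.4. Section 3 turns codes into matrices and proves Theorem 1.2. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.3. Three longer proofs are deferred to Sections 6–8.

## 2 Shattering by distances

**2.1 Lower and upper bounds.**

**Definition 3.** A *$\gamma$-configuration of size $m$* consists of points $x_1,\dots,x_m$, centers $c_s$ for $s\in\{0,1\}^m$, and numbers $r_0\neq r_1$, such that $\varrho(x_i-c_s)=r_{s_i}$ for all $i,s$ and $\min(r_0,r_1)\le(1-\gamma)\max(r_0,r_1)$.

**Lemma 2.1.** *If $\mathcal X$ contains a $\gamma$-configuration of size $m$ and $\varepsilon<\gamma/4$, then $g(\mathcal X,k,\varepsilon)>km/2$.*

*Proof.* Let $\mu$ be uniform on $k$ very distant translates of $\{x_1,\dots,x_m\}$. Suppose that $\nu$ is an $\varepsilon$-coreset with at most $km/2$ nodes. Use one center for each translate. Choose $f$ so that every point is at the larger distance. Choose $f'$ so that the nodes are at the larger distance and all other points at the smaller one. Then $\int f\,d\nu=\int f'\,d\nu$ and $\bar f'\le(1-\gamma/2)\bar f$. Hence $1-\varepsilon\le(1+\varepsilon)(1-\gamma/2)$, which gives $\varepsilon\ge\gamma/4$. ∎

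A class of functions *$\eta$-shatters* $x_1,\dots,x_m$ if there are thresholds $t_i$ such that, for each $S\subseteq[m]$, some function in the class is at least $t_i+\eta$ at $x_i$ for $i\in S$ and at most $t_i$ for $i\notin S$. Let $\mathrm{fat}_\eta$ be the largest such $m$. We use the following theorem of Mendelson and Vershynin [17].

**Fact 2.1.** *There are absolute constants $c,C$ such that, for every probability measure and every $0<\eta<1$, a class of functions bounded by $1$ has an $\eta$-cover in $L_2$, and hence in $L_1$, of size at most $(2/\eta)^{C\,\mathrm{fat}_{c\eta}}$.*

Let $V(\eta)$ be $\mathrm{fat}_\eta$ of the class $\{x\mapsto\varrho(x-c):\varrho(c)\le1\}$ on the unit ball of $\mathcal X$. Section 8 combines sensitivity sampling with Fact 2.1 to prove the following.

**Theorem 2.1.** *There is $C=C(\alpha)$ such that $g(\mathcal X,k,\varepsilon)\le(k/\varepsilon)^C\big(1+V((\varepsilon/k)^C)\big)$ for all $\varepsilon\le1/2$.*

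**2.2 Case study: symmetric norms.** We prove Theorem 1.4. Normalize $\Lambda_1=1$, and recall that a symmetric norm is monotone in the absolute values of the coordinates.

*Lower bound.* Let $m=M(\gamma)$, let $j$ be as in the definition of $M$, and let $B_1,\dots,B_m$ be disjoint sets of $j$ coordinates. Put
$$x_i=(1+2/\gamma)\mathbf 1_{B_i},\qquad c_s=\sum_i(-1)^{s_i}\mathbf 1_{B_i}.$$
The function $\psi(t)=\varrho(t\mathbf 1_{B_1}+\mathbf 1_{B_2}+\dots+\mathbf 1_{B_m})$ is convex, and $\varrho(x_i-c_s)=\psi(2/\gamma+2s_i)$.

We have $\psi(0)\le\Lambda_j/\gamma$ and $\psi(2/\gamma)\ge2\Lambda_j/\gamma$. So the slope of $\psi$ beyond $2/\gamma$ is at least $\Lambda_j/2$. The two distances therefore differ by at least $\Lambda_j$, and both are at most $5\Lambda_j/\gamma$. This is a $\gamma/5$-configuration of size $M(\gamma)$. Apply Lemma 2.1 with $\gamma=21\varepsilon$.

*Upper bound.* Fix a small $\eta>0$. In each vector of the unit ball, delete the entries of absolute value below $\eta/d$, and round the others toward zero to signed powers of $1-\eta$. The vector moves by at most $2\eta$, so distances change by at most $4\eta$. There are $L=O(\eta^{-1}\log(d/\eta))$ possible nonzero values. Put $\gamma=\eta/L^2$ and $\delta=1/(M(\gamma)+1)$. By the definition of $M$,
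$$j'\le\delta j\quad\Longrightarrow\quad\Lambda_{j'}\le\gamma\Lambda_j.\tag{2.1}$$

For rounded vectors $x,c$, let $X_a$ and $C_b$ be the sets of coordinates on which they take the nonzero values $a$ and $b$. Let $n_{ab}=|X_a\cap C_b|$. Define $C'_b$ and $n'_{ab}$ likewise for a second rounded center $c'$.

**Claim.** *If $|C_b|=|C'_b|$ and $|n_{ab}-n'_{ab}|\le\delta\sqrt{|X_a||C_b|}$ for all $a,b$, then $|\varrho(x-c)-\varrho(x-c')|\le4\eta$.*

Extend $\varrho$ to a symmetric norm on $\mathbb R^{2d}$ by applying it to the $d$ entries of largest absolute value. For each $a,b$, select $(n_{ab}-n'_{ab})_+$ coordinates of $X_a\cap C_b$. If $|X_a|\ge|C_b|$, move the entries of $x$ on these coordinates to unused coordinates. Otherwise move the entries of $c$.

Since $|a|\Lambda_{|X_a|}\le1$ and $|b|\Lambda_{|C_b|}\le1$, (2.1) shows that each move changes $x-c$ by at most $2\gamma$. The total change is at most $2\eta$. Treat $(x,c')$ in the same way. Both pairs now have intersection sizes $\min(n_{ab},n'_{ab})$, and their level sets have equal sizes. So the two differences are permutations of each other, which proves the claim.

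The ratio $n_{ab}/\sqrt{|X_a||C_b|}$ is the inner product of a unit vector depending on $x$ with one depending on $c$. (Use the zero vector for an empty set.) Given unit vectors $v_1,\dots,v_m$ and $u$, run the perceptron: start at $w=0$, and while $|\langle w-u,v_i\rangle|>\delta/2$ for some $i$, add $\pm\delta v_i/2$ to $w$. With the right sign, each step lowers $|w-u|^2$ by at least $\delta^2/4$. So there are at most $(2m+1)^{4/\delta^2}$ outcomes as $u$ varies.

Suppose that $m$ points are $13\eta$-shattered. Consider two centers with equal level-set sizes and equal outcomes for all $a,b$. By the claim and the rounding bound, their distances to each point differ by at most $12\eta$. Hence
$$2^m\le(d+1)^L(2m+1)^{4L^2/\delta^2}.$$
This gives $V(13\eta)=O(L^3M(\eta/L^2)^3)$, and Theorem 2.1 completes the proof. ∎

## 3 Codes and singular values

**3.1 Three codes.**

**Definition 4.** An *$(m,N,q,\beta)$-code* is a linear map $E:\mathbb F_2^m\to\mathbb F_2^N$ together with, for each $i\in[m]$, at least $\beta N/q$ disjoint $q$-element sets $B\subseteq[N]$ such that $\sum_{v\in B}E(s)_v=s_i$ for all $s$.

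*The Hadamard code* is given by $E(s)_v=\langle s,v\rangle$ for $v\in\mathbb F_2^m$, with the pairs $\{v,v+e_i\}$. It is an $(m,2^m,2,1)$-code.

*Efremenko's code* [8] is a binary linear three-query locally decodable code that tolerates a constant fraction of errors and has length
$$N\le\exp\exp O\big(\sqrt{\log m\log\log m}\big).\tag{3.1}$$
In a binary linear code that is locally decodable with $q$ queries and constant parameters, each message bit is the sum over each of $\Omega(N)$ disjoint sets of size at most $q$ [13, 10]. Appending $O(N)$ zero coordinates lets us enlarge these sets to any fixed size at least $q$. So there are $(m,N,3,\beta)$-codes satisfying (3.1), with $\beta>0$ fixed.

*The line code* is classical; see [11] for its local decoding. Let $Q\ge4$ be a power of two. Let $\mathcal C$ be the space of functions $P:\mathbb F_Q^\ell\to\mathbb F_2$ that sum to zero on every affine line.

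The same linear system over $\mathbb F_Q$ has the same rank. Its solutions include all polynomials of total degree at most $Q-2$, because $\sum_{t\in\mathbb F_Q}t^j=0$ for $0\le j\le Q-2$. Therefore
$$m:=\dim\mathcal C\ge\binom{Q-2+\ell}{\ell}\ge\frac{Q^\ell}{2\,\ell!}.\tag{3.2}$$
The lines through a point $i$, with $i$ removed, partition the other points, and $P$ sums to $P(i)$ on each of them. Take the message to be the values of $P$ on $m$ independent coordinates. This gives an $(m,Q^\ell,Q-1,1/2)$-code.

**3.2 From codes to matrices.** Given an $(m,N,q,\beta)$-code, keep the same number $t$ of decoding sets for every $i$. Let $c_s\in M_N$ be diagonal with entries $(-1)^{E(s)_v}$. Let $x_i\in M_N$ cyclically permute the coordinates in each decoding set of $i$, and let it be zero elsewhere.

**Lemma 3.1.** *For $a,b\ge0$, the singular values of $bx_i-ac_s$ consist of $t$ copies of the multiset $\{|a-b\lambda|:\lambda^q=(-1)^{s_i}\}$ and $N-qt$ copies of $a$.*

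*Proof.* Multiply by the orthogonal matrix $c_s$ to get $b\,c_sx_i-aI$. On each decoding set, $c_sx_i$ is a signed cycle whose signs have product $(-1)^{s_i}$. It is orthogonal there, hence normal, with characteristic polynomial $\lambda^q-(-1)^{s_i}$. Outside the decoding sets it is zero. ∎

**3.3 Proof of Theorem 1.2.** The Fourier coefficients of $\varphi(\theta)=|1-e^{i\theta}|^p$ are
$$\hat\varphi(r)=\frac{(-1)^r\,\Gamma(p+1)}{\Gamma(1+p/2+r)\,\Gamma(1+p/2-r)}.$$
For $r>p/2$, the reflection formula turns this into
$$\hat\varphi(r)=-\frac{\Gamma(p+1)\sin(\pi p/2)}{\pi}\cdot\frac{\Gamma(r-p/2)}{\Gamma(r+1+p/2)}.$$
Since $p$ is not even, these numbers all have the same sign and have order $r^{-1-p}$. So for $q>p/2$,
$$\frac1q\Big|\sum_{\lambda^q=1}|1-\lambda|^p-\sum_{\lambda^q=-1}|1-\lambda|^p\Big|=4\Big|\sum_{j=1,3,5,\dots}\hat\varphi(jq)\Big|\ge c_p\,q^{-1-p}.$$

Apply Lemma 3.1 with $a=b=1$. The number $\|x_i-c_s\|_p^p$ depends only on $s_i$. Its two values are at most $2^p$ and differ by at least $c_p\beta q^{-1-p}$. Padding with zeros rescales all distances equally. Hence, for every $n\ge N$:

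> (3.3) An $(m,N,q,\beta)$-code with $q>p/2$ gives a $c'_p\beta q^{-1-p}$-configuration of size $m$ in $(M_n,\|\cdot\|_p)$.

We now use the line code and Lemma 2.1.

For the first bound, fix $\ell>(p+1)/\delta$ and let $Q$ be the largest power of two with $Q^\ell\le n$. Then $m\ge n/(2^{\ell+1}\ell!)$ and $n^{-\delta}=o(Q^{-1-p})$.

For the second, let $Q$ be a power of two between $(\log n)^{2/\delta}$ and $2(\log n)^{2/\delta}$, and let $\ell=\lfloor\log n/\log Q\rfloor$. Then $\ell!\le(\log n)^\ell\le n^{\delta/2}$. So $m\ge n^{1-\delta/2}/(2Q)\ge2n^{1-\delta}$ for large $n$, and any $A>2(p+1)/\delta$ works.

In Lemma 2.1 we may translate by multiples of $I$. All points and centers then lie in the span of the $x_i$ and the diagonal matrices, which has dimension at most $2n$. ∎

Statement (3.3) also limits what can be proved at fixed accuracy. Suppose that for one such $p$ we had $g_n(1,\varepsilon)=n^{o(1)}$ for every fixed $\varepsilon$. Then binary linear locally decodable codes with any constant number of queries would need superpolynomial length. As far as we know, this is open.

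## 4 Coresets for tracial norms

The *law* of a matrix is the empirical distribution of its squared singular values. Its first two moments are $\|x\|_2^2$ and $\|x\|_4^4$. We write $\Phi(\omega)$ for the norm of any matrix with law $\omega$. For rational $\rho\in[0,1]$, let $\Lambda(\rho)$ be the norm of an orthogonal projection of normalized rank $\rho$.

On diagonal matrices $\varrho$ is a symmetric norm, so $\|x\|_1\le\varrho(x)\le\|x\|_\infty$. If $\omega,\xi$ are laws of matrices and $\xi$ is supported in $[0,R^2]$, then
$$\big|\Phi((1-\rho)\omega+\rho\xi)-\Phi(\omega)\big|\le\rho\,\Phi(\omega)+R\,\Lambda(\rho).\tag{4.1}$$
Indeed, let $x$ have law $\omega$, and let $D$ be a diagonal projection of normalized rank $1-\rho$. Averaging $x\otimes D$ over the cyclic shifts of $D$ gives $(1-\rho)x\otimes I$. Hence $(1-\rho)\varrho(x)\le\varrho(x\otimes D)\le\varrho(x)$. Filling the zero block changes the norm by at most $R\Lambda(\rho)$.

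**4.1 Norms that detect cycles.** The first step, proved in Section 6, is a rigidity theorem.

**Theorem 4.1.** *Let $q\in\{2,3\}$ and $\beta>0$. Suppose that $\varrho(x)$ is not determined by the first $q-1$ moments of the law of $x$. Then there are $\gamma,C>0$ such that every $(m,N,q,\beta)$-code gives a $\gamma$-configuration of size $m$ in $(M_n,\varrho)$, for every $n\ge CN$.*

**4.2 Quartic norms.** The second step is proved in Section 7.

**Theorem 4.2.** *If $\varrho\ne\|\cdot\|_2$ is quartic, then $(M_n,\varrho)$ satisfies $V(\eta)\le C_\varrho\,\eta^{-20}\log n$ for all $n\ge2$ and $0<\eta<1$.*

**4.3 Proof of Theorem 1.1.** Part (a) is in [12]. A tracial norm determined by $\|x\|_2$ equals $\|x\|_2$, by homogeneity. So in case (b), Theorem 4.1 applies with the Hadamard code, and Lemma 2.1 gives the lower bound. The upper bound follows from Theorems 4.2 and 2.1.

In case (c), Theorem 4.1 applies with Efremenko's code. By (3.1) we may take $\log m=\Omega((\log\log n)^2/\log\log\log n)$, and Lemma 2.1 applies again. ∎

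## 5 Nodes outside the data

We prove Theorem 1.3. Write $\|\cdot\|=\|\cdot\|_1$. Index the coordinates by $H=\mathbb F_2^{\log_2n}$. Let $\mathcal H$ be the set of diagonal matrices $\pm\chi$, where $\chi$ is a character of $H$. The measure $\mu$ is supported on $\mathcal H$.

Call $\nu$ *$\delta$-faithful* if its mass is within $\delta$ of $1$ and $|\int\|y-c\|\,d(\nu-\mu)(y)|\le\delta$ whenever $\|c\|_\infty\le1$.

**Lemma 5.1.** *If $\nu$ is an $\varepsilon$-approximator of $\mu$ with $\varepsilon\le1$, then some $O(\sqrt\varepsilon)$-faithful measure supported on $\mathcal H$ has no more nodes than $\nu$.*

*Proof.* Sending the center to infinity shows that $\nu$ has mass $1\pm\varepsilon$. So $\nu$ is $2\varepsilon$-faithful. We use two observations repeatedly.

- Moving the nodes by total weighted distance $\delta'$ turns a $\delta$-faithful measure into a $(\delta+\delta')$-faithful one.
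- Let $F$ be a combination of $1$ and of functions $\|y-c\|$ with $\|c\|_\infty\le1$, whose coefficients have bounded absolute sum. If $F$ vanishes on $\mathcal H$ and $\nu$ is $\delta$-faithful, then $\int F\,d\nu=O(\delta)$.

Each step below moves the nodes by total weighted distance $O(\sqrt\varepsilon)$.

*Step 1: symmetric nodes.* The function $\|I-y\|+\|I+y\|-2$ vanishes on $\mathcal H$. It is the sum of the two nonnegative terms $\|z\|-\tau z$ with $z=I\pm y$. Thus for $z=I-y$ we have $\int(\|z\|-\tau z)\,d\nu=O(\varepsilon)$. Write $z=u|z|$ with $u$ orthogonal. Then
$$\big\|z-|z|\big\|\le\big\|(u-I)|z|^{1/2}\big\|_2\,\big\||z|^{1/2}\big\|_2=\sqrt{2(\|z\|-\tau z)\,\|z\|}.$$
By Cauchy–Schwarz, replacing each $y$ by the symmetric matrix $I-|z|$ costs $O(\sqrt\varepsilon)$.

*Step 2: involutions.* For real $t$ we have $|1-t|+|1+t|-|t|-1=||t|-1|$. So for symmetric $y$, with $\mathrm{sgn}\,0=1$,
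$$\|I-y\|+\|I+y\|-\|y\|-1=\|y-\mathrm{sgn}\,y\|.$$
The left side vanishes on $\mathcal H$, so we may replace each $y$ by $\mathrm{sgn}\,y$.

*Step 3: diagonal nodes.* For symmetric involutions $y,c$, put
$$F_c(y)=\|y-c\|+\|y+c\|-2.$$
The matrices $A=|y-c|$ and $B=|y+c|$ satisfy $A^2+B^2=4I$, so they commute. Since $(y-c)(y+c)=yc-cy$, we have $|yc-cy|=AB$. If $a,b\ge0$ and $a^2+b^2=4$, then $a+b-2=2ab/(a+b+2)\ge2ab/5$. Hence
$$\|y-cyc\|\le\tfrac52F_c(y).$$
When $c$ is a diagonal sign matrix, $F_c$ vanishes on $\mathcal H$. The average of $cyc$ over all such $c$ is the diagonal part of $y$. We may therefore replace $y$ by its diagonal part and then repeat Step 2. Every node is now a function $y:H\to\{\pm1\}$.

*Step 4: characters.* For a subgroup $K\le H$, let $c_K=2\Pi_K-I$, where $\Pi_K$ averages over the cosets of $K$. Consider a coset on which a fraction $\theta$ of the values of $y$ are negative.

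If $0<\theta<1$, the indicators of the positive and negative parts span a plane invariant under $y$ and $c_K$. On this plane $A=2\sqrt\theta$ and $B=2\sqrt{1-\theta}$. On its orthogonal complement within the coset, $c_K=-I$ and $A+B=2I$. If $\theta\in\{0,1\}$, then $A+B=2I$ on the whole coset. Therefore, with $h(\theta)=\sqrt\theta+\sqrt{1-\theta}-1$,
$$F_{c_K}(y)=\frac4{|K|}\,\mathbb E_{\rm coset}\,h(\theta).$$

Let $|K|=4$. Let $p_1$ be the fraction of cosets with an odd number of negative values, and $p_2$ the fraction with exactly two. In such cosets, three and four of the six pairs disagree, respectively. Summing over the three subgroups $K'<K$ of order two, we get
$$F_{c_K}=h(\tfrac14)p_1+h(\tfrac12)p_2,\qquad\sum_{K'}F_{c_{K'}}=h(\tfrac12)(3p_1+4p_2).$$
Consequently
$$F_{c_K}-\tfrac14\sum_{K'}F_{c_{K'}}=\big(h(\tfrac14)-\tfrac34h(\tfrac12)\big)\,p_1,$$
and the coefficient on the right exceeds $1/20$. Since $p_1=0$ on $\mathcal H$, we obtain $\int p_1\,d\nu=O(\sqrt\varepsilon)$ for every $K$.

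Finally, $\sum_\chi\hat y(\chi)^4=\mathbb E_{t,a,b}\,y(t)y(t+a)y(t+b)y(t+a+b)$, and linearly dependent pairs $a,b$ contribute $+1$. By Parseval's identity,
$$\mathrm{dist}(y,\mathcal H)=1-\max_\chi|\hat y(\chi)|\le1-\sum_\chi\hat y(\chi)^4\le2\,\mathbb E_K\,p_1.$$
Move each node to a nearest point of $\mathcal H$. ∎

*Proof of Theorem 1.3.* Conjugation by the normalized Hadamard matrix is an isometry. It turns the characters into the translation matrices $T_v$ of a group that we identify with $(\mathbb F_Q^\ell,+)$.

Let $w$ generate $\mathbb F_Q^*$, put $q=Q-1$, and let $G$ be the permutation matrix of $v\mapsto wv$. Index the data points as $x_i=T_{(1+w)i}$ for $i\in\mathbb F_Q^\ell$. Then $x_iG$ is the permutation $v\mapsto i+w(v-i)$. It fixes $i$, and its other cycles are the punctured lines through $i$.

For $P$ in the line code $\mathcal C$, put $c_P=\mathrm{diag}((-1)^P)\,G^{-1}$. As in Lemma 3.1, each of $\|x_i-c_P\|$ and $\|-x_i-c_P\|$ depends only on $P(i)$. We have
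$$\sum_{\lambda^q=1}|1-\lambda|=2\cot\frac\pi{2q},\qquad\sum_{\lambda^q=-1}|1-\lambda|=2\csc\frac\pi{2q}.$$
So changing $P(i)$ from $0$ to $1$ increases $\|x_i-c_P\|$ by
$$\frac1n\Big(\frac{n-1}q\cdot2\tan\frac\pi{4q}+2\Big)\ge q^{-2}.$$

Suppose that $\nu$ has at most $n/(4\ell!)$ nodes, and let $\nu'$ be given by Lemma 5.1. Its nodes have the form $\pm x_i$ with $i\in J$, where $|J|\le n/(4\ell!)$. By (3.2), the codewords vanishing on $J$ form a space of dimension at least $n/(4\ell!)$. By averaging, one of them, $P$, has at least $n/(8\ell!)$ nonzero values.

The centers $c_0$ and $c_P$ have equal costs under $\nu'$. Their costs under $\mu$ differ by at least $1/(8\ell!\,q^2)$. Hence $\sqrt\varepsilon=\Omega(n^{-2/\ell}/\ell!)$, which is impossible when $c_\ell$ is small enough. ∎

## 6 Proof of Theorem 4.1

Suppose first that $\gamma_0=\inf_{\rho>0}\Lambda(\rho)$ is positive. Then the diagonal matrices of $M_n$ have $M(\gamma_0)=n$. Section 2.2 gives a $\gamma_0/5$-configuration of size $n$, which suffices since $m\le N\le n$.

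We therefore assume $\Lambda(\rho)\to0$ as $\rho\to0$. Consider two nonnegative diagonal matrices with entries at most $R$, which agree to within $\eta$ outside a fraction $\rho$ of the coordinates. Their norms differ by at most $\eta+R\Lambda(\rho)$. Weak convergence of laws implies convergence in measure of their quantile functions. So $\Phi$ extends to all compactly supported probability measures on $[0,\infty)$, and the extension is continuous under weak convergence with uniformly bounded supports.

We may assume that $\beta$ is rational. For $a,b\ge0$ and $\sigma\in\{0,1\}$, let $\pi_\sigma$ be the uniform distribution on the multiset $\{|a-b\lambda|^2:\lambda^q=(-1)^\sigma\}$. For a law $\xi$ and $0<\theta<1$, put
$$\omega_\sigma=(1-\theta)\xi+\theta\beta\,\pi_\sigma+\theta(1-\beta)\,\delta_{a^2}.\tag{6.1}$$
The proof has two steps. We show that $\Phi(\omega_0)\ne\Phi(\omega_1)$ for some $a,b,\xi,\theta$, and then we realize these two laws.

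**6.1 Step 1.** Suppose that $\Phi(\omega_0)=\Phi(\omega_1)$ always. Let $\omega,\omega'$ have the same first $q-1$ moments. We show that $\Phi(\omega)=\Phi(\omega')$, contrary to the hypothesis.

We have $|a-b\lambda|^2=u-2v\,\mathrm{Re}\,\lambda$, where $u=a^2+b^2$ and $v=ab$. Every pair with $u\ge2v\ge0$ occurs. Fix $h>0$, and encode a signed measure on $\{0,h,2h,\dots\}$ as a polynomial by sending $\delta_{jh}$ to $z^j$. Then for every $j\ge0$:

- If $q=2$, the choice $(u,v)=((j+1)h,h/2)$ gives $\pi_0-\pi_1=z^j(z-1)^2/2$.
- If $q=3$, the choice $(u,v)=((j+2)h,h)$ gives $\pi_1-\pi_0=z^j(z-1)^3(z+1)/3$.

Now discretize $\omega$ and $\omega'$. Send the point $(j+t)h$, where $0\le t<1$, to $jh$, $(j+1)h$ and $(j+2)h$ with probabilities
$$(1-t)^2/2,\qquad\tfrac12+t-t^2,\qquad t^2/2.$$
The displacement has mean $h/2$ and variance $h^2/4$ for every $t$. So the two laws still agree in their first $q-1$ moments, and their difference is divisible by $(z-1)^q$. Multiply both by $(1+z)/2$ and call the results $\omega_h,\omega'_h$. Then $\omega_h-\omega'_h$ is a linear combination of finitely many of the differences $\pi_1-\pi_0$ listed above.

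Let $Y$ be a finite set containing the atoms of $\omega_h$ and $\omega'_h$, the atoms of these $\pi_0,\pi_1$, and the corresponding points $a^2$. Consider the open simplex of laws with support exactly $Y$. For small $\theta$, each law in it can be written in the form (6.1) with either value of $\sigma$. So $\Phi$ is locally constant there along each of the directions $\pi_1-\pi_0$, and hence along their span.

Let $U$ be uniform on $Y$ and let $0<\rho<1$. The segment from $(1-\rho)\omega_h+\rho U$ to $(1-\rho)\omega'_h+\rho U$ lies in the open simplex and is parallel to this span. So $\Phi$ agrees at its endpoints. Letting $\rho\to0$ and then $h\to0$ gives $\Phi(\omega)=\Phi(\omega')$.

**6.2 Step 2.** Choose $a,b,\xi,\theta$ with $\Phi(\omega_0)\ne\Phi(\omega_1)$. By continuity we may take $\theta$ rational and $\xi$ the law of a matrix $y$.

Given a code, repeat it a bounded number of times and discard decoding sets until each bit has exactly $\beta N/q$ of them. By Lemma 3.1, $bx_i-ac_s$ has law $\beta\pi_{s_i}+(1-\beta)\delta_{a^2}$.

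Take as points the direct sums of copies of $bx_i$ and copies of $y$. Take as centers the corresponding direct sums of copies of $ac_s$ and zero blocks. Choose the numbers of copies so that the first part occupies a fraction $\theta$ of the coordinates. These matrices have size $n_0=O(N)$, and the $i$th point minus the center indexed by $s$ has law $\omega_{s_i}$.

For $n\ge n_0$, use $\lfloor n/n_0\rfloor$ copies and pad with zeros. The distance still depends only on $s_i$. By (4.1) it is within a factor $1\pm n_0/n$ of $\Phi(\omega_{s_i})$. For $n\ge CN$ with $C$ large, this is a $\gamma$-configuration with $\gamma>0$ fixed. ∎

## 7 Proof of Theorem 4.2

We first control the two moments, and then show that they control the norm.

**Lemma 7.1.** *Let $n\ge2$ and $p\in\{2,4\}$. On the unit ball of $(M_n,\|\cdot\|_4)$, the class $\{x\mapsto\|x-c\|_p^p:\|c\|_4\le1\}$ has $\mathrm{fat}_\eta=O(\eta^{-4}\log n)$.*

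*Proof.* Let $\sigma_1,\dots,\sigma_m$ be independent random signs. If $x_1,\dots,x_m$ are $\eta$-shattered, then
$$\mathbb E\sup_c\sum_i\sigma_i\|x_i-c\|_p^p\ge\eta m/2.$$
It suffices to bound the left side by $O(m^{3/4}\log^{1/4}n)$.

Replacing each matrix $x$ by $\left(\begin{smallmatrix}0&x\\x^T&0\end{smallmatrix}\right)$ preserves laws, so we may assume that all matrices are symmetric. For $p=2$, expanding the square and using Cauchy–Schwarz gives $O(\sqrt m)$. For $p=4$,
$$\|x-c\|_4^4=\tau\big(x^4-4x^3c+4x^2c^2+2xcxc-4xc^3+c^4\big).$$
The first and last terms contribute $O(\sqrt m)$. For each other term, choose a center $c=c(\sigma)$ that maximizes the absolute value of the sum over $i$, and let $e=e(\sigma)$ be the sign of that sum. We interpolate, using the convention $0^z=0$.

For the term $x^ac^{4-a}$ with $a\in\{1,2,3\}$, consider
$$F(z)=\mathbb E\,e\sum_i\sigma_i\,\tau\big(\mathrm{sgn}(x_i)^a|x_i|^{4z}\,\mathrm{sgn}(c)^{4-a}|c|^{4-4z}\big).$$
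This function is analytic and bounded on $0\le\mathrm{Re}\,z\le1$. Hölder's inequality gives $|F|\le m$ on the two boundary lines. Cauchy–Schwarz gives $|F|\le\sqrt m$ on the line $\mathrm{Re}\,z=1/2$. By the three-lines lemma, $|F(a/4)|\le m^{3/4}$.

For the term $xcxc$, put $x_i(z)=\mathrm{sgn}(x_i)|x_i|^{2z}$ and $c(z)=\mathrm{sgn}(c)|c|^{2-2z}$, and consider
$$F(z)=\mathbb E\,e\sum_i\sigma_i\,\tau\big(x_i(z)c(z)x_i(z)c(z)\big).$$
On $\mathrm{Re}\,z=1$, Hölder's inequality again gives $|F|\le m$. On $\mathrm{Re}\,z=0$ we have $\|c(z)\|_2\le1$, and each map $L_i:w\mapsto x_i(z)\,w\,x_i(z)$ is a contraction on a Hilbert space of dimension $D=O(n^2)$.

For contractions in dimension $D$, the matrix Khintchine inequality states that $\mathbb E\|\sum_i\sigma_iL_i\|\le\sqrt{2m\log(2D)}$ [21, Theorem 4.1.1]. So $|F|=O(\sqrt{m\log n})$ on this line, and the three-lines lemma gives $|F(1/2)|=O(m^{3/4}\log^{1/4}n)$. ∎

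**Lemma 7.2.** *Let $\varrho$ be quartic.*

*(i) $\varrho\le5\|\cdot\|_4$.*

*(ii) If $\|y\|_4,\|y'\|_4\le2$ and each of the first two moments of their laws differs by at most $\eta$, then $|\varrho(y)-\varrho(y')|=O(\eta^{1/4})$.*

*(iii) If $\varrho\ne\|\cdot\|_2$, then $\varrho\ge c\|\cdot\|_4$ for some $c>0$.*

*Proof.* We may work with nonnegative diagonal matrices.

(i) Let $\|y\|_4=1$. The law of $I+y$ has mean $a\in[1,4]$ and variance $v^2\le15$. Consider the $16\times16$ matrix with one squared singular value $a+\sqrt{15}\,v$ and fifteen equal to $a-v/\sqrt{15}$. Its law has the same two moments, and its operator norm is at most $\sqrt{19}$. Hence $\varrho(y)\le\varrho(I+y)\le5$.

(ii) By (i) we may assume $\eta<1/20$. Choose a rational $\rho\in[10\eta,20\eta]$. Let $\omega,\omega'$ be the two laws, and let $\xi'$ be uniform on $\{1,3\}$, with moments $(2,5)$. Any pair of moments within $1/10$ of $(2,5)$ belongs to a uniform law on two points of $[0,4]$. So we can choose such a law $\xi$ for which $(1-\rho)\omega+\rho\xi$ and $(1-\rho)\omega'+\rho\xi'$ have the same two moments. These mixtures have the same norm. Now apply (4.1), with $\Lambda(\rho)\le5\rho^{1/4}$.

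(iii) Suppose that $\|y_j\|_4=1$ and $\varrho(y_j)\to0$. Then $\tau y_j\to0$, and by Hölder's inequality $\tau y_j^2\to0$ and $\tau y_j^3\to0$.

Let $\|y\|_2=\|y'\|_2$ and $\|y\|_4\le\|y'\|_4\le1$, and choose $t\ge0$ with $t^4=\|y'\|_4^4-\|y\|_4^4$. The two moments of the law of $y\otimes I+tI\otimes y_j$ converge to those of $y'$, while its norm converges to $\varrho(y)$. By (ii), $\varrho(y)=\varrho(y')$. So $\varrho$ is determined by $\|\cdot\|_2$, and therefore equals it. ∎

We now prove the theorem. By (iii), after rescaling by a constant we may take all points and centers in the unit ball of $\|\cdot\|_4$. Let $m$ points be $\eta$-shattered, and give them the uniform measure.

By Lemma 7.1 and Fact 2.1, the centers can be divided into $\exp O(\gamma^{-5}\log n)$ classes, within each of which both moment functions have $L_1$ diameter at most $\gamma$. By (ii) and Jensen's inequality, the distance functions of one class have $L_1$ diameter $O(\gamma^{1/4})$. This is less than $\eta/4$ when $\gamma=c\eta^4$ with $c$ small.

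There are $e^{\Omega(m)}$ subsets of $[m]$ whose pairwise symmetric differences have size at least $m/4$. The corresponding distance functions are $\eta/4$-separated in $L_1$, so they lie in distinct classes. Hence $m=O(\eta^{-20}\log n)$. ∎

## 8 Proof of Theorem 2.1

**8.1 Step 1.** We first remove the restriction to the unit ball. Define
$$\kappa_c(x)=\frac{\varrho(x-c)}{\varrho(x)+\varrho(c)}\in[0,1],$$
with $\kappa_0(0)=1$. We claim that for $0<\gamma\le1$, the class $\{\kappa_c:c\in\mathbb R^d\}$ on $\mathbb R^d$ satisfies
$$\mathrm{fat}_\gamma=O\big(V(\gamma^4/16)+\log(2/\gamma)\big).\tag{8.1}$$

Let $x_1,\dots,x_m$ be $\gamma$-shattered, with thresholds $t_i\in[0,1-\gamma]$. If $\kappa_c(x_i)\le t_i$, the triangle inequality gives $\gamma/2\le\varrho(c)/\varrho(x_i)\le2/\gamma$. Rescale so that the center for $S=\emptyset$ has norm $\gamma^2/4$. Then $\gamma^3/8\le\varrho(x_i)\le\gamma/2$ for all $i$, and the center for every $S\ne[m]$ lies in the unit ball.

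Some interval $[R,R+\gamma^4/32]$ contains the norms of at least $(2^m-1)\gamma^4/33$ of these centers. By the Sauer–Shelah lemma, their sets $S$ realize all patterns on some $\Omega(m)-O(\log(2/\gamma))$ of the indices. For these centers,
$$\varrho(x_i-c)\ge(t_i+\gamma)(\varrho(x_i)+R)\ \text{ if } i\in S,\qquad\varrho(x_i-c)\le t_i(\varrho(x_i)+R)+\gamma^4/32\ \text{ if } i\notin S.$$
The gap is at least $\gamma^4/16$, which proves (8.1).

**8.2 Step 2.** We use the sensitivity bound of [15, Section 3], in the following form. Let $u_1,\dots,u_k$ be optimal centers for $\mu$, with cost $\Delta$. If $\Delta=0$, then $\mu$ has at most $k$ atoms and we are done. Otherwise let $U_i$ be the Voronoi cells of positive mass $p_i$. For $x\in U_i$ put
$$r(x)=\varrho(x-u_i),\qquad s(x)=\frac{r(x)^\alpha}\Delta+\frac1{p_i}.$$
Then $S:=\int s\,d\mu\le k+1$.

Let $f$ have centers $c_1,\dots,c_k$. Put $d_{ij}=\varrho(c_j-u_i)$ and $d_i=\min_jd_{ij}$. Integrating $d_i^\alpha\le2^{\alpha-1}(r^\alpha+f)$ over $U_i$ gives $p_id_i^\alpha\le2^\alpha\bar f$. Hence on $U_i$,
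$$f\le(r+d_i)^\alpha\le4^\alpha s\bar f.$$
On $U_i$ we also have the identity
$$\frac{f(x)}{s(x)\bar f}=\frac{(r+d_i)^\alpha}{s(x)\bar f}\cdot\min_j\Big[\min\big\{1,\ \kappa_{c_j-u_i}(x-u_i)\,b_{ij}(r)\big\}\Big]^\alpha,\qquad b_{ij}(r)=\min\Big\{3,\frac{r+d_{ij}}{r+d_i}\Big\}.$$
The truncation at $3$ changes nothing: when it applies, $d_{ij}>2r$, so $\kappa\ge1/3$. If $r+d_i=0$, both sides vanish.

The first factor and the $b_{ij}$ are bounded functions of the real variable $r$, each with at most two monotone pieces. A class of such functions has $\mathrm{fat}_\gamma=O(1/\gamma)$, because the two alternating patterns on $m$ points have total variations summing to at least $2\gamma(m-1)$.

Thus on each cell, $f/(s\bar f)$ is a Lipschitz function of $2k+1$ bounded functions, each from a class whose $\mathrm{fat}_\gamma$ we have bounded. Cover each of these classes at radius $\Theta(\eta/k^2)$ by Fact 2.1. For every measure on the data, the class $\{f/(s\bar f)\}$ then has an $\eta$-cover in $L_1$ of size $e^L$, where
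$$L\le(k/\eta)^{O(1)}\big(1+V((\eta/k)^{O(1)})\big).$$

Draw $t$ independent points from the probability measure $s\mu/S$. Under it, every function $f/(s\bar f)$ has mean $1/S$. By symmetrization and the bound for the maximum of $e^L$ Rademacher sums, the expected largest deviation of the sample means is $O(\eta+\sqrt{L/t})$.

Take $\eta=c\varepsilon/k$ with $c$ small, and $t=\lceil(L+1)/\eta^2\rceil$. Then some sample has all deviations at most $\varepsilon/S$. Giving each sampled point $x$ the weight $S/(t\,s(x))$ yields an $\varepsilon$-coreset of the stated size. ∎
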